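\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\gX}{\mathcal{X}}
\newcommand{\gZ}{\mathcal{Z}}
\newcommand{\gF}{\mathcal{F}}
\newcommand{\gG}{\mathcal{G}}
\newcommand{\gC}{\mathcal{C}}
\DeclareMathOperator{\area}{area}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}

\title{Exact Wasserstein AutoEncoders without Weight Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The $p$-Wasserstein distance between data and a generative model can be computed by autoencoding. By a theorem of Patrini et al., it is the infimum over encoders of a reconstruction error plus the penalty $\Lambda s$, where $s$ is the $p$-Wasserstein distance from the aggregated posterior to the prior and $\Lambda$ is the Lipschitz constant of the generator. This constant is unbounded over a neural architecture. We remove the Lipschitz hypothesis. For a Gaussian prior, data in a cube of diameter $D$ and a ReLU generator of widths $n_1,\dots,n_L$, the identity holds with the penalty $\min\{\Lambda s,\,2D(5Ns)^{1/(p+1)},\,D\}$, where $N=\prod_\ell(n_\ell+1)$ and $\Lambda=\infty$ is allowed. This is the smallest valid penalty up to an absolute constant, for all values of the parameters and in every latent dimension.\\
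We also sharpen the theorem for the original linear penalty. When the model is at a fixed positive distance from the data, a coefficient of order $\Lambda^{1/p}$ is enough for equality. With any coefficient $\gamma$, the objective errs by $O(\gamma^{-1/p})$, uniformly in the weights. Both bounds are optimal.\\
With a different constant in place of $5N$, the upper bounds extend to every architecture definable in an o-minimal structure, including attention and normalization layers.
\end{abstract}

\section{INTRODUCTION}

A latent variable model describes a data distribution $P_X$ by sending a prior $P_Z$ through a generator $G$. Optimal Transport (OT) measures the quality of the resulting distribution $P_G$ by the $p$-Wasserstein distance $W_p(P_X,P_G)$ \citep{villani}. Wasserstein AutoEncoders (WAE) \citep{tolstikhin,bousquet} approach this distance through an encoder. They minimize the reconstruction error and penalize the mismatch between the prior and the distribution $Q_Z$ of the codes, known as the \emph{aggregated posterior}.

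A penalty that is too weak lets the encoder hide the defects of the generator, by avoiding the codes that are decoded badly. We call a penalty \emph{exact} if the optimal value over encoders is $W_p(P_X,P_G)$. The main theorem of \citet{patrini}, on which the Sinkhorn AutoEncoder is built, states that $\gamma\cdot W_p(Q_Z,P_Z)$ is exact when $\gamma$ is at least the Lipschitz constant of $G$.

To justify training, one coefficient $\gamma$ has to dominate the Lipschitz constants of all candidate generators. No such coefficient exists when the weights of the network are free. Constraining them has a price, because a generator must be steep to separate the modes of multimodal data \citep{salmona}. Later quantitative guarantees with a Wasserstein penalty keep the Lipschitz assumption \citep{chakraborty,chong}.

We show that the architecture alone determines an exact penalty, and we find its optimal size. First, for bounded data spaces and arbitrary priors, we prove the identity of \citet{patrini} with a smaller, concave penalty. It is governed by a weak average $\kappa$ of the slopes of $G$, which can be finite even if $G$ is discontinuous.

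Second, we improve the analysis of the linear penalty itself. For $p=2$ and a model at a fixed positive distance from the data, a coefficient proportional to the \emph{square root} of the Lipschitz constant is exact. For every coefficient, we bound the error of the objective in terms of $\kappa$, with no Lipschitz constant.

Third, we bound $\kappa$ uniformly in the weights. For a ReLU network of widths $n_1,\dots,n_L$ under a Gaussian prior we obtain $\kappa\le5\prod_\ell(n_\ell+1)$, in every latent dimension. We also obtain a finite bound for all definable architectures, under a family of priors that includes the hypersphere.

Fourth, for ReLU networks we prove matching lower bounds on the penalty, on the linear coefficient and on the error. In particular, no linear penalty is exact on an unconstrained architecture.

\section{PRINCIPLES OF EXACT PENALIZATION}

\subsection{OPTIMAL TRANSPORT AND ENCODERS}

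Fix $1\le p<\infty$, and let $q=p/(p-1)$ when $p>1$. All spaces are complete separable metric spaces, and all maps are Borel. We write $\|U\|_{L^p}=(\E|U|^p)^{1/p}$ for a random variable and $|\cdot|$ for the Euclidean norm. The distance $W_p(\mu,\nu)$ is the minimum of $\|d(U,V)\|_{L^p}$ over all couplings of $U\sim\mu$ and $V\sim\nu$.

The data space is a product $\gX=\gX_1\times\dots\times\gX_m$ of spaces $(\gX_i,d_i)$ of diameter at most one, and
\[
d(x,x')^p=\sum_{i=1}^m d_i(x_i,x_i')^p,\qquad D:=m^{1/p}.
\]
The main example is the image space $[0,1]^m$ with the $\ell_p$-norm, whose diameter is $D$. The case $m=1$ covers every bounded space after rescaling. The latent space $(\gZ,d)$ is arbitrary, and $P_Z$ has a finite $p$-th moment. A generator is a map $G=(G_1,\dots,G_m):\gZ\to\gX$, and $P_G=G_\#P_Z$ is the push-forward of the prior.

An encoder is a Markov kernel $Q(\cdot|x)$ from $\gX$ to $\gZ$. Given $X\sim P_X$ and $Z'\sim Q(\cdot|X)$, we denote the law of $Z'$ by $Q_Z$ and the reconstruction error by
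\[
R(Q)=\|d(X,G(Z'))\|_{L^p}.
\]
We fix a class $\gF$ of encoders that contains \emph{universal approximators}. This means that for every $\eta>0$ and every map $T:\gX\to\gZ$ such that $T(X)$ has a finite $p$-th moment, some $Q\in\gF$ satisfies $\|d(T(X),Z')\|_{L^p}\le\eta$. In Euclidean spaces, the deterministic neural networks form such a class \citep{hornik}.

\subsection{THE LIPSCHITZ PENALTY}

A \emph{penalty} is a nondecreasing function $\Phi:[0,\infty]\to[0,\infty]$ with $\Phi(0)=0$. It defines the objective
\begin{equation}\label{objective}
J_\Phi(G)=\inf_{Q\in\gF}\Big\{R(Q)+\Phi\big(W_p(Q_Z,P_Z)\big)\Big\}.
\end{equation}
We write $J_\gamma$ when $\Phi(s)=\gamma s$. In this notation, Theorem 2.1 of \citet{patrini} says that for non-atomic $P_X$ and $\Lambda$-Lipschitz $G$,
\begin{equation}\label{source}
W_p(P_X,P_G)=J_\gamma(G)\qquad\text{for all }\gamma\ge\Lambda.
\end{equation}

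We will use a notion of regularity that takes the prior into account. Say that $G$ has \emph{weak average slope at most} $\kappa\in(0,\infty)$ if for every $i$ and every $y>0$ there is a Borel set $B_{i,y}\subset\gZ$ such that
\begin{equation}\label{slope}
P_Z(B_{i,y})\le\frac{\kappa}{y},\qquad
d_i(G_i(z),G_i(z'))\le y\,d(z,z')\quad\text{for all }z\notin B_{i,y},\ z'\in\gZ.
\end{equation}
For real-valued functions this notion is due to \citet{ashlagi}. Only $z$ has to avoid the exceptional set. This matters here, because the encoder chooses $z'$ and may place it anywhere. Every $\Lambda$-Lipschitz generator satisfies Eq.~\ref{slope} with $\kappa=\Lambda$.

\subsection{THEORETICAL CONTRIBUTIONS}

We state the main theorem for general spaces and then describe its ingredients. Section~\ref{sec:networks} bounds $\kappa$ for neural generators, and Section~\ref{sec:optimal} shows that the resulting statements are optimal.

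\begin{thm}\label{main}
Let $P_X$ be non-atomic. Let $G$ have weak average slope at most $\kappa$ and Lipschitz constant at most $\Lambda\in(0,\infty]$.
\begin{enumerate}
\item[(a)] We have $W_p(P_X,P_G)=J_\Phi(G)$ for the penalty $\Phi=\Phi_{\Lambda,\kappa}$ given by
\begin{equation}\label{penalty}
\Phi_{\Lambda,\kappa}(s)=\min\Big\{\Lambda s,\ 2D(\kappa s)^{\frac1{p+1}},\ D\Big\}.
\end{equation}
\item[(b)] Let $p>1$, $\Lambda<\infty$ and $W_p(P_X,P_G)\ge\delta>0$. Then $W_p(P_X,P_G)=J_\gamma(G)$ for all
\begin{equation}\label{threshold}
\gamma\ge\gamma_0:=\min\Big\{\Lambda,\ pq\,\Lambda^{1/p}(\kappa D)^{1/q}(D/\delta)^{p-1}\Big\}.
\end{equation}
\item[(c)] For every $\gamma>0$,
\[
0\le W_p(P_X,P_G)-J_\gamma(G)\le D\min\Big\{1,\ (\kappa D/\gamma)^{1/p}\Big\}.
\]
\end{enumerate}
\end{thm}

The proof is in Appendices~\ref{app:det} and \ref{app:main}. It has three steps.

i.) As in \citet{patrini}, deterministic encoders with $Q_Z=P_Z$ approach the value $W_p(P_X,P_G)$. In the other direction, the triangle inequality reduces the problem to comparing $G(Z)$ with $G(Z')$, for an optimal coupling of $Z\sim P_Z$ and $Z'\sim Q_Z$.

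ii.) We replace their Lipschitz data processing inequality by a family of inequalities, one for each level $y$ in Eq.~\ref{slope}. Optimizing over $y$ gives (a), and the choice $y=\gamma/D$ gives (c).

iii.) For (b) we linearize the $L^p$-norm of the reconstruction error. It is then enough to control $G(Z)$ against $G(Z')$ in $L^1$, where an interpolation between $\kappa$ and $\Lambda$ gives a bound that is linear in $W_p(Q_Z,P_Z)$.

Since $\Phi_{\Lambda,\kappa}(s)\le\Lambda s$ and $\gamma_0\le\Lambda$, the theorem never asks for more than Eq.~\ref{source}. The proof also yields a certificate for each individual encoder:
\begin{equation}\label{certificate}
W_p(P_X,P_G)\le R(Q)+\Phi_{\Lambda,\kappa}\big(W_p(Q_Z,P_Z)\big).
\end{equation}
This inequality holds for every $P_X$, including empirical distributions.

\section{GENERATORS WITH UNCONSTRAINED WEIGHTS}\label{sec:networks}

\subsection{RELU NETWORKS}

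Let $\gX=[0,1]^m$, and let $\gZ=\R^k$ carry the Euclidean metric. A \emph{ReLU generator of widths} $n_1,\dots,n_L\ge1$, with $L\ge1$, has $n_\ell$ neurons in layer $\ell$. Each neuron applies $u\mapsto u_+$ to an affine function of the input and of the neurons in earlier layers. Skip connections are thus allowed. Each output is $G_i=\sigma_i\circ g_i$, where $g_i$ is affine in the input and the neurons, and $\sigma_i:\R\to[0,1]$ is monotone. Examples of $\sigma_i$ are the sigmoid, a hard threshold, and $\clip(u)=\min\{1,u_+\}$. We put
\[
N=\prod_{\ell=1}^L(n_\ell+1).
\]

\begin{thm}\label{relu}
Let $P_Z=\mathcal N(0,I_k)$. Every ReLU generator of widths $n_1,\dots,n_L$ has weak average slope at most $5N$, whatever its weights and biases and whatever $k$ and $m$.
\end{thm}

The proof is in Appendix~\ref{app:relu}. It follows the total Gaussian perimeter of the linear regions through the layers. By the divergence theorem, a hyperplane section of a region has at most half the perimeter of the region, up to a term caused by the Gaussian density. The sum of these terms over all regions is bounded by the expected maximum of finitely many standard normal variables, and therefore does not depend on $k$.

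Theorem~\ref{main}(a) with $\Lambda=\infty$ now gives the training objective
\begin{equation}\label{training}
\inf_G\ \inf_{Q}\ \Big\{\sqrt[p]{\E\,\|X-G(Q(X))\|_p^p}+2D\big(5N\,W_p(Q_Z,P_Z)\big)^{\frac1{p+1}}\Big\},
\end{equation}
where $G$ ranges over the whole architecture and $Q$ over deterministic neural networks. For every $G$, the inner infimum equals $W_p(P_X,P_G)$. Thus Eq.~\ref{training} and the original OT problem have the same value and the same optimal generators, with no side condition on the weights.

\subsection{OTHER ARCHITECTURES AND PRIORS}

A uniform bound on $\kappa$ does not require piecewise linearity. Call an architecture $(G_w)_{w\in\R^e}$ \emph{definable} if $(w,z)\mapsto G_w(z)\in[0,1]^m$ is definable in an o-minimal expansion of the real field \citep{dries}. By \citet{wilkie} and \citet{speissegger}, this holds for every fixed finite computation built from arithmetic, comparisons, roots, $\exp$, $\log$ and the Gaussian error function. It therefore holds for sigmoid and GELU activations, softmax attention, normalization layers and vector quantization; see also \citet{kratsios}.

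\begin{thm}\label{definable}
Let $P_Z$ be uniform on the unit sphere of $\R^k$, or let it have a density $\rho$ on $\R^k$ with
\[
\sum_{j\in\mathbb Z^k}\ \sup_{j+[0,1]^k}\rho<\infty.
\]
For every definable architecture there is $\kappa<\infty$ such that all its generators $G_w$ have weak average slope at most $\kappa$.
\end{thm}

The proof is in Appendix~\ref{app:definable}. The condition holds for nondegenerate Gaussians and for bounded densities of bounded support. For all these models, Eq.~\ref{training} is exact with $\kappa$ in place of $5N$. This constant depends on the architecture and the prior, and we do not compute it.

\section{OPTIMALITY OF THE PENALTY}\label{sec:optimal}

Fix $k,m\ge1$, the prior $\mathcal N(0,I_k)$ and widths $n_1,\dots,n_L$. Let $\gF$ be the deterministic neural networks. For $\Lambda\in(0,\infty]$, let $\gG_\Lambda$ be the ReLU generators of these widths with Lipschitz constant at most $\Lambda$. Each part of Theorem~\ref{main} has a converse on this class.

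\begin{thm}\label{optimal}
Put $\kappa=5N$. Let $G$ range over $\gG_\Lambda$, and let $P_X$ range over the non-atomic distributions on $[0,1]^m$.
\begin{enumerate}
\item[(a)] If a penalty $\Phi$ satisfies $J_\Phi(G)\ge W_p(P_X,P_G)$ for all $G$ and $P_X$, then
\[
\Phi(s)\ge\tfrac1{60}\,\Phi_{\Lambda,\kappa}(s)\qquad\text{for all }0<s<\infty.
\]
\item[(b)] Let $p>1$, $\Lambda<\infty$ and $0<\delta\le D/9$. If $J_\gamma(G)=W_p(P_X,P_G)$ whenever $W_p(P_X,P_G)\ge\delta$, then $\gamma\ge c_p\gamma_0$, where $c_p>0$ depends only on $p$.
\item[(c)] If $\gamma>0$ and $\Lambda\ge120\gamma$, then
\[
\sup_{G,P_X}\big\{W_p(P_X,P_G)-J_\gamma(G)\big\}\ge\frac D{120}\min\Big\{1,\Big(\frac{ND}{120\gamma}\Big)^{1/p}\Big\}.
\]
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:optimal}. For networks without skip connections and with all $n_\ell\ge2$, it gives the same statements with $\prod_\ell n_\ell$ in place of $N$. These two products differ by a factor of at most $e$ when the depth does not exceed the smallest width.

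The theorem identifies when the Lipschitz constant is the right coefficient. For $p=2$, the least coefficient that is exact on $\gG_\Lambda$ at distance at least $\delta$ from the data is, up to absolute constants,
\[
\min\Big\{\Lambda,\ \frac D\delta\sqrt{ND\Lambda}\Big\}.
\]
So Eq.~\ref{source} has the correct order for $\Lambda$ up to $ND^3/\delta^2$, and overestimates the coefficient by an unbounded factor as $\Lambda$ grows further. The exponential growth of $N$ with depth cannot be avoided in a bound that holds for all weights.

Some boundedness is also needed for any such gain. For data and outputs in $[0,b]^m$, rescaling part (a) replaces $D$ by $bD$. Letting $b\to\infty$ leaves $\Phi(s)\ge\Lambda s/60$. On an unbounded data space, which \citet{patrini} also allow, their penalty is therefore optimal up to a constant.

\section{RELATED WORK}

The constrained autoencoding formula for OT is due to \citet{bousquet} and \citet{tolstikhin}. The closest result to ours is Eq.~\ref{source}, and we keep the outline of its proof. \citet{husain} relate autoencoders with $f$-divergence penalties to adversarial objectives. In the statistical analysis of \citet{chakraborty}, generation guarantees require latent convergence in total variation or uniformly equicontinuous generators, and the rate for the $W_1$ penalty requires a uniform Lipschitz bound. \citet{chong} prove a conditional data processing inequality for Lipschitz decoders. We know of no earlier exact Wasserstein penalty that is uniform in the weights.

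H\"older bounds for push-forwards are known in other settings. \citet{ernst} treat locally H\"older maps. The exponent $1/(p+1)$ appears in the inequality of \citet{avikainen} for functions of bounded variation of one real variable. \citet{carlier} obtain the sharp exponent $1/3$ in $W_2$ for gradients of Lipschitz convex functions, with a constant that depends on the dimension. Their extremal example moves a thin layer of mass onto a jump. Our lower bounds repeat this mechanism along the sawtooth networks of \citet{montufar} and \citet{telgarsky}.

Weak average slopes were introduced by \citet{ashlagi} to prove generalization bounds. On the line they are controlled by the total variation \citep{elperin}, and we use this maximal inequality in the output layer. The number $N$ is the known bound on the linear pieces of a ReLU network with one input \citep{serra}. \citet{hanin} estimate the volume of, and the distance to, the boundaries of the linear regions of random networks. \citet{kane} gives dimension-free Gaussian surface area bounds for polynomial thresholds, and \citet{lezeau} bound the volume of tubes around decision boundaries of Pfaffian networks. The tube estimate that we use for definable sets is classical \citep{yomdin}.

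\section{CONCLUSION}

On bounded data spaces, Wasserstein autoencoding can be made exact without restricting the weights of the generator. For ReLU generators with a Gaussian prior, we determined up to constants the smallest exact penalty, the smallest exact linear coefficient, and the worst error of a linear penalty. Like Eq.~\ref{source}, these results concern the true latent distance; its minibatch and entropic approximations introduce separate errors.

\appendix

\section{DETERMINISTIC ENCODERS FOR BOREL GENERATORS}\label{app:det}

The following lemma is a form of the Monge--Kantorovich equivalence \citep{pratelli}; compare Theorem A.1 of \citet{patrini}. We include a proof because our generators need be neither continuous nor injective.

\begin{lemma}\label{det}
Let $P_X$ be non-atomic, let $\nu$ be a distribution on $\gZ$, and let $\eta>0$. There is a map $T:\gX\to\gZ$ with $T_\#P_X=\nu$ and
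\[
\|d(X,G(T(X)))\|_{L^p}\le W_p(P_X,G_\#\nu)+\eta.
\]
\end{lemma}

\begin{proof}
Glue an optimal coupling of $P_X$ and $G_\#\nu$ to the law of $(G(Z),Z)$, where $Z\sim\nu$. This gives a pair $(X,Z)$ with $\|d(X,G(Z))\|_{L^p}=W_p(P_X,G_\#\nu)$.

Partition $\gX$ into countably many nonempty Borel sets $E_j$ of diameter at most $\eta/2$, and let $\pi$ send each $E_j$ to one of its points. A non-atomic probability measure on a Polish space can be pushed forward to any probability measure on a Polish space. Hence, on each $E_j$ of positive mass, we can choose $T$ to push $P_X(\cdot|E_j)$ to the law of $Z$ given $X\in E_j$. Let $T$ be constant elsewhere.

The pairs $(\pi(X),T(X))$ and $(\pi(X),Z)$ then have the same law. Since $d(X,\pi(X))\le\eta/2$, two applications of the triangle inequality finish the proof.
\end{proof}

\section{PROOF OF THE MAIN THEOREM}\label{app:main}

We begin with the data processing inequalities.

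\begin{lemma}\label{processing}
Let $G$ be as in Theorem~\ref{main}. Let $Z\sim P_Z$ be coupled with any $Z'$ such that $s=\|d(Z,Z')\|_{L^p}<\infty$. Then
\begin{align}
\|d(G(Z),G(Z'))\|_{L^p}&\le Dys+D(\kappa/y)^{1/p}\qquad\text{for all }y>0,\label{dp1}\\
\|d(G(Z),G(Z'))\|_{L^p}&\le\Phi_{\Lambda,\kappa}(s).\label{dp2}
\end{align}
If $p>1$ and $\Lambda<\infty$, the variables $\Delta_i=d_i(G_i(Z),G_i(Z'))$ also satisfy
\begin{equation}\label{dp3}
\E\sum_i\Delta_i\le pq\,\Lambda^{1/p}(\kappa D)^{1/q}D^{p-1}s.
\end{equation}
\end{lemma}

\begin{proof}
We may assume $s>0$. Put $b=d(Z,Z')$. By Eq.~\ref{slope} and $\Delta_i\le1$,
\[
\Delta_i\le yb+\mathbf 1\{Z\in B_{i,y}\}.
\]
Thus $\|\Delta_i\|_{L^p}\le ys+(\kappa/y)^{1/p}$, and summing $p$-th powers over $i$ gives Eq.~\ref{dp1}. For $y=(\kappa s^{-p})^{1/(p+1)}$ its right-hand side is $2D(\kappa s)^{1/(p+1)}$. The bounds $\Lambda s$ and $D$ are immediate, so Eq.~\ref{dp2} follows.

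For Eq.~\ref{dp3}, put $\lambda=\Lambda/D$ and consider the random fractions
\[
u_y=\frac1m\,\#\{i:\Delta_i>yb\}.
\]
All $\Delta_i$ vanish when $b=0$, so $\sum_i\Delta_i=mb\int_0^\infty u_y\,dy$ in every case. Eq.~\ref{slope} gives $\E u_y\le\kappa/y$. The Lipschitz bound $\sum_i\Delta_i^p\le m\lambda^pb^p$ gives $u_y\le\min\{1,\lambda/y\}^p$. By H\"older's inequality,
\[
\E[bu_y]\le s\|u_y\|_{L^q}\le s\,\|u_y\|_{L^\infty}^{1/p}(\E u_y)^{1/q}\le s\min\{1,\lambda/y\}\,(\kappa/y)^{1/q}.
\]
Integrating in $y$, we obtain
\[
\E\sum_i\Delta_i\le ms\kappa^{1/q}\Big(\int_0^\lambda y^{-1/q}\,dy+\lambda\int_\lambda^\infty y^{-1-1/q}\,dy\Big)=(p+q)\,m\lambda^{1/p}\kappa^{1/q}s.
\]
Finally, $p+q=pq$ and $m\lambda^{1/p}=\Lambda^{1/p}D^{1/q}D^{p-1}$.
\end{proof}

\emph{Proof of Theorem~\ref{main}.} Write $W=W_p(P_X,P_G)$.

We first show that $J_\Phi(G)\le W$ for every penalty that is continuous at zero. Take $T$ from Lemma~\ref{det} with $\nu=P_Z$, and take $Q\in\gF$ with $\|d(T(X),Z')\|_{L^p}\le\eta$. Then $W_p(Q_Z,P_Z)\le\eta$. Since $T(X)\sim P_Z$, Eq.~\ref{dp2} applies to the pair $(T(X),Z')$ and gives
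\[
J_\Phi(G)\le W+\eta+\Phi_{\Lambda,\kappa}(\eta)+\Phi(\eta).
\]
Letting $\eta\to0$ proves one inequality in each of (a), (b) and (c).

For the other inequalities, fix any encoder $Q$ and put $s=W_p(Q_Z,P_Z)$. If $s=\infty$, the penalty alone is at least $D\ge W$. Otherwise, glue the law of $(X,Z')$ to an optimal coupling of $Z'\sim Q_Z$ and $Z\sim P_Z$. The pair $(X,G(Z))$ couples $P_X$ and $P_G$, so
\begin{equation}\label{triangle}
W\le V:=\|d(X,G(Z))\|_{L^p}\le R(Q)+\|d(G(Z),G(Z'))\|_{L^p}.
\end{equation}
With Eq.~\ref{dp2}, this proves Eq.~\ref{certificate} and hence (a). With Eq.~\ref{dp1} at $y=\gamma/D$, it gives $W\le R(Q)+\gamma s+D(\kappa D/\gamma)^{1/p}$. Since also $W\le D$ and $J_\gamma(G)\ge0$, we obtain (c).

It remains to prove (b). Put $r_i=d_i(X_i,G_i(Z))\le1$ and $a_i=d_i(X_i,G_i(Z'))$. Multiply $r_i\le a_i+\Delta_i$ by $r_i^{p-1}$, sum over $i$ and take expectations. H\"older's inequality gives
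\[
V^p\le V^{p-1}R(Q)+\E\sum_i\Delta_i.
\]
As $V\ge W\ge\delta$, Eq.~\ref{dp3} yields
\[
W\le R(Q)+pq\,\Lambda^{1/p}(\kappa D)^{1/q}(D/\delta)^{p-1}s.
\]
Eq.~\ref{certificate} also gives $W\le R(Q)+\Lambda s$. Hence $W\le R(Q)+\gamma_0s$, which proves (b). \qed

\section{THE WEAK AVERAGE SLOPE OF RELU NETWORKS}\label{app:relu}

Let $\varphi$ be the standard Gaussian density on $\R^k$, and let $\area(S)=\int_S\varphi\,d\mathcal H^{k-1}$. A \emph{cell} is a nonempty intersection of finitely many open half-spaces, or $\R^k$ itself. For a cell $C$ define
\[
\cut(C)=\sup_H\area(H\cap C),
\]
where $H$ ranges over affine hyperplanes. By Fubini's theorem, for a unit vector $a$ and a Borel set $O\subset\R$ of Lebesgue measure $|O|$,
\begin{equation}\label{fubini}
P_Z\{z\in C:a\cdot z\in O\}\le|O|\cut(C).
\end{equation}

\begin{lemma}\label{sections}
Every finite nonempty family $\gC$ of disjoint cells satisfies
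\[
\sum_{C\in\gC}\cut(C)\le\frac12\sum_{C\in\gC}\area(\partial C)+\frac12\sqrt{2\ln(2\,\#\gC)}.
\]
\end{lemma}

\begin{proof}
Let a hyperplane $H$ with unit normal $a$ meet $C$, and let $C^+$ and $C^-$ be the two parts into which it splits $C$. The vector field $a\varphi$ has divergence $-(a\cdot z)\varphi$, and its flux through $H\cap C$ has absolute value $\area(H\cap C)$. The divergence theorem applies on $C^\pm$ because $\varphi$ decays rapidly. It gives
\[
\area(H\cap C)\le\area(\partial C\cap\partial C^\pm)+\int_{C^\pm}|a\cdot z|\,\varphi(z)\,dz.
\]
Since $H$ meets the open convex set $C$, the set $H\cap\partial C$ has zero area. Adding the two inequalities therefore gives
\[
2\area(H\cap C)\le\area(\partial C)+\int_C|a\cdot z|\,\varphi(z)\,dz.
\]
Now choose such a hyperplane, with normal $a_C$, in each cell. As the cells are disjoint,
\[
\sum_C\int_C|a_C\cdot z|\,\varphi(z)\,dz\le\E\max_C|a_C\cdot Z|\le\sqrt{2\ln(2\,\#\gC)}.
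\]
The last step is the usual bound on the expected maximum of $2\,\#\gC$ standard normal variables, which needs no independence. Sum over the cells and take the supremum over the hyperplanes.
\end{proof}

The next lemma is the one-dimensional Hardy--Littlewood maximal inequality in the form we need.

\begin{lemma}\label{maximal}
Let $h:\R\to[0,1]$ be monotone and $y>0$. There is an open set $O$ with $|O|\le2/y$ such that $|h(u)-h(v)|\le y|u-v|$ for all $u\notin O$ and $v\in\R$.
\end{lemma}

\begin{proof}
Let $\mu$ be the variation measure of $h$, so that $\mu(\R)\le1$. Let $O$ be the union of all bounded open intervals $I$ with $\mu(I)>y|I|$. If $|h(u)-h(v)|>y|u-v|$, a slight enlargement of the closed interval between $u$ and $v$ is such an interval, so $u\in O$.

A compact subset of $O$ is covered by finitely many of these intervals. In a minimal subcover no point lies in three intervals, so their total length is at most $2\mu(\R)/y$.
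\end{proof}

\emph{Proof of Theorem~\ref{relu}.} We construct families $\gC_0,\dots,\gC_L$ of disjoint cells, each covering $\R^k$ up to a null set, such that the neurons of the first $\ell$ layers are affine on every cell of $\gC_\ell$. Start with $\gC_0=\{\R^k\}$. On $C\in\gC_\ell$, the pre-activations of layer $\ell+1$ are affine. Those that change sign on $C$ define at most $n_{\ell+1}$ distinct hyperplanes, which we call the \emph{cutting hyperplanes} of $C$. Splitting every $C$ along them gives $\gC_{\ell+1}$. In particular, $\#\gC_\ell\le2^{n_1+\dots+n_\ell}$.

\emph{Step 1: total area of the sections.} Define
\[
S_\ell=\sum_{C\in\gC_\ell}\cut(C),\qquad U_\ell=\sum_{j<\ell}n_{j+1}S_j,\qquad N_\ell=\prod_{j\le\ell}(n_j+1),
\]
with $U_0=0$ and $N_0=1$. When a cell $C$ is split, almost every point of $\partial C$ lies on the boundary of one new cell. Almost every point of a cutting hyperplane inside $C$ lies on the boundary of two. By induction,
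\[
\frac12\sum_{C\in\gC_\ell}\area(\partial C)\le U_\ell.
\]
Since $1+n_1+\dots+n_\ell\le N_\ell$, Lemma~\ref{sections} gives
\begin{equation}\label{recursion}
S_\ell\le U_\ell+c\sqrt{N_\ell},\qquad c=\sqrt{(\ln2)/2}<0.6.
\end{equation}
We claim that $U_\ell\le2c(N_\ell-\sqrt{N_\ell})$. This holds for $\ell=0$. If it holds for $\ell$, then with $r=n_{\ell+1}+1$,
\[
U_{\ell+1}\le rU_\ell+c(r-1)\sqrt{N_\ell}\le2cN_{\ell+1}-c(r+1)\sqrt{N_\ell}\le2c\big(N_{\ell+1}-\sqrt{N_{\ell+1}}\big),
\]
because $r+1\ge2\sqrt r$. The claim and Eq.~\ref{recursion} show that
\begin{equation}\label{areas}
U_L\le2cN,\qquad S_L\le2cN.
\end{equation}

\emph{Step 2: the exceptional set.} Fix an output $G_i$ and $y>0$. Let $B'$ be the set of points that lie in some $C\in\gC_\ell$ with $\ell<L$, at distance less than $1/y$ from a cutting hyperplane of $C$. Add to $B'$ the null set not covered by $\gC_L$. By Eq.~\ref{fubini}, $P_Z(B')\le2U_L/y$. If $z\notin B'$, induction on $\ell$ shows that the open ball of radius $1/y$ around $z$ lies in a single cell of $\gC_\ell$, for every $\ell\le L$.

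On each $C\in\gC_L$ we have $G_i(z)=h_C(a_C\cdot z)$, with a unit vector $a_C$ and a monotone function $h_C:\R\to[0,1]$. Let $O_C$ be the set given by Lemma~\ref{maximal}, and put
\[
B''=\bigcup_{C\in\gC_L}\{z\in C:a_C\cdot z\in O_C\}.
\]
By Eq.~\ref{fubini}, $P_Z(B'')\le2S_L/y$. By Eq.~\ref{areas}, the set $B_{i,y}=B'\cup B''$ has probability at most $8cN/y\le5N/y$.

Let $z\notin B_{i,y}$. If $|z-z'|<1/y$, both points lie in one cell of $\gC_L$, and Lemma~\ref{maximal} gives $|G_i(z)-G_i(z')|\le y|z-z'|$. If $|z-z'|\ge1/y$, the same inequality holds because $G_i$ takes values in $[0,1]$. This is Eq.~\ref{slope}. \qed

\section{DEFINABLE ARCHITECTURES}\label{app:definable}

We use three consequences of cell decomposition \citep[Chapters 3, 4 and 7]{dries}. The members of a definable family of sets have a uniformly bounded number of connected components. The boundary of a definable subset of $\R^k$ is Lebesgue null. A definable function on $\R^k$ is Borel, and is $C^1$ on an open set of full measure.

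The next estimate is a standard Vitushkin-type bound \citep{yomdin}.

\begin{lemma}\label{tube}
For every definable family of null sets $\Sigma\subset\R^k$ there is a constant $A$ such that
\[
\mathrm{vol}\{z\in K:\dist(z,\Sigma)<t\}\le At
\]
for all members $\Sigma$, all unit cubes $K$ and all $0<t\le1$.
\end{lemma}

\begin{proof}
Let $A_0$ bound the number of components of $\Sigma\cap V$, over all members $\Sigma$ and all axis-parallel affine subspaces $V$, including $\R^k$. As $\Sigma$ is null, some translate of the grid of mesh $t$ has no vertex in $\Sigma$.

In each closed grid cube that meets $\Sigma$, choose a face $F$ of least dimension $j\ge1$ that meets $\Sigma$; it may be the cube itself. The relative boundary of $F$ misses $\Sigma$. So, if $V$ is the affine hull of $F$, the relative interior of $F$ contains a whole component of $\Sigma\cap V$. Each grid plane $V$ thus arises from at most $A_0$ faces, and each face belongs to at most $2^k$ cubes.

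The grid cubes within distance one of $K$ span $O(t^{j-k})$ grid planes of dimension $j$. Hence $O(A_0t^{1-k})$ of these cubes meet $\Sigma$, with constants depending only on $k$. Their concentric triples cover the set in the statement, and each has volume $(3t)^k$.
\end{proof}

\emph{Proof of Theorem~\ref{definable}.} It suffices to treat one output coordinate $f=f_w$. Suppose first that $P_Z$ has a density. For $y<1$ we can take all of $\R^k$ as the exceptional set, provided that $\kappa\ge1$. So let $y\ge1$. The constants below do not depend on $w$, on $y$, or on the cube $K=j+[0,1]^k$.

Let $U$ be the set of points near which $f$ is $C^1$, and put
\[
E=\R^k\setminus\{z\in U:|\nabla f(z)|\le y\}.
\]
These sets form a definable family in $(w,y)$. Up to a null set, $E$ is covered by the $2k$ open sets $\{z\in U:\pm\partial_rf(z)>y/\sqrt k\}$, $1\le r\le k$. Each of them meets a line in direction $e_r$ in a uniformly bounded number of intervals. Each interval has length at most $\sqrt k/y$, because $0\le f\le1$. Fubini's theorem gives $\mathrm{vol}(E\cap K)\le A_1/y$.

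Let $B=\{z:\dist(z,E)<1/y\}$. A point of $B\setminus E$ is at distance less than $1/y$ from $\partial E$, so Lemma~\ref{tube} gives $\mathrm{vol}(B\cap K)\le A_2/y$. Summing over the cubes with the hypothesis on $\rho$, we get $P_Z(B)\le A_3/y$.

If $z\notin B$, then $f$ is $C^1$ with $|\nabla f|\le y$ on the open ball of radius $1/y$ around $z$. Hence $|f(z)-f(z')|\le y|z-z'|$ for $z'$ in this ball. For all other $z'$ the inequality follows from $0\le f\le1$. This proves the case of a density.

For the sphere, apply this case to $\tilde f(z)=f(z/|z|)$, with $\tilde f(0)=0$, and to the uniform distribution on $\{1\le|z|\le2\}$. Let $\tilde\kappa$ be the resulting constant and $\tilde B$ the exceptional set at level $y/2$. The radius and the direction are independent, so some $r\in[1,2]$ satisfies $P_Z\{u:ru\in\tilde B\}\le2\tilde\kappa/y$. For $u$ outside this set and any unit vector $u'$,
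\[
|f(u)-f(u')|=|\tilde f(ru)-\tilde f(ru')|\le y|u-u'|.
\]
Thus $\kappa=2\tilde\kappa$ works for the chordal metric, and also for the larger geodesic metric. \qed

\section{PROOF OF OPTIMALITY}\label{app:optimal}

All our examples have the form $G(z)=(f(z_1),\dots,f(z_1))$ for a Lipschitz function $f:\R\to[0,1]$. Put $\lambda=\Lambda/D$. Then $G$ is $\Lambda$-Lipschitz exactly when $f$ is $\lambda$-Lipschitz. Throughout, $\xi\sim\mathcal N(0,1)$.

\begin{lemma}\label{test}
Let $\|\xi-\xi'\|_{L^p}<s$, and let $P_X$ be uniform on $[0,\eta]^m$. As $\eta\to0$, we have $W_p(P_X,P_G)\to D\|f(\xi)\|_{L^p}$. For every penalty with $\Phi(s)<\infty$,
\[
\liminf_{\eta\to0}\big\{W_p(P_X,P_G)-J_\Phi(G)\big\}\ge D\big(\|f(\xi)\|_{L^p}-\|f(\xi')\|_{L^p}\big)-\Phi(s).
\]
\end{lemma}

\begin{proof}
The $W_p$-distance from $P_X$ to the point mass at $0$ is at most $D\eta$, which gives the first claim. Let $\nu$ be the law of the vector obtained by appending $k-1$ independent standard normal coordinates to $\xi'$. Then $W_p(\nu,P_Z)<s$.

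Take the map from Lemma~\ref{det} for $\nu$ and approximate it in $\gF$. As $G$ is Lipschitz, the approximation changes the reconstruction error arbitrarily little, and it keeps $W_p(Q_Z,P_Z)<s$. Hence
\[
J_\Phi(G)\le W_p(P_X,G_\#\nu)+\Phi(s)\le D\eta+D\|f(\xi')\|_{L^p}+\Phi(s).\qedhere
\]
\end{proof}

\paragraph{Sawtooth generators.} For an integer $r\ge1$, let
\[
T_r(x)=rx+2r\sum_{j=1}^{r-1}(-1)^j(x-j/r)_+.
\]
This function maps each interval $[j/r,(j+1)/r]\subset[0,1]$ affinely onto $[0,1]$, and $T_r\circ T_{r'}=T_{rr'}$. A layer with at least $r-1$ neurons computes it, using a skip connection for the linear term.

Call $M$ \emph{admissible} if $M=r_1\cdots r_L$ with $1\le r_\ell\le n_\ell+1$ and $r_1$ even. The network can then compute $T_M(z_1)$. The least admissible number is $2$, and the largest is at least $2N/3$. One passes from the first to the second by steps of ratio at most two. So for every $x\in[2,N]$ there is an admissible $M\in[x/2,x]$.

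As $M$ is even, $T_M\le0$ outside $[0,1]$. The normal density lies between $0.24$ and $0.4$ on $[0,1]$, so the density of $T_M(\xi)$ on $(0,1)$ lies between the same bounds. For $0<\tau\le\beta\le1$ and $0<\theta\le1$, define
\begin{equation}\label{saw}
f(x)=\theta\clip\Big(\frac{T_M(x)-1+\beta}{\tau}\Big).
\end{equation}
Its Lipschitz constant is $\theta M/\tau$. If $1-\beta<T_M(\xi)\le1-\beta+\tau$, let $\xi'$ be the point of the same linear piece at which $T_M=1-\beta$. Otherwise let $\xi'=\xi$. A point moves by at most $\tau/M$, and it moves with probability at most $0.4\tau$. The density bounds give
\begin{align}
\|\xi-\xi'\|_{L^p}&<\tau^{1+1/p}/M,\label{saw1}\\
\E f(\xi)^p-\E f(\xi')^p&\ge0.24\,\theta^p\tau/(p+1),\label{saw2}\\
\theta\beta^{1/p}/9<\|f(\xi)\|_{L^p}&\le\theta\beta^{1/p}.\label{saw3}
\end{align}
For the lower bound in Eq.~\ref{saw3} we used $\E f(\xi)^p\ge0.24\,\theta^p\beta/(p+1)$ and $(0.24/(p+1))^{1/p}\ge0.12$. Moreover, $f(\xi')=0$ if $\tau=\beta$.

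\medskip
\emph{Proof of Theorem~\ref{optimal}.}

\emph{Part (a).} By Lemma~\ref{test}, it is enough to find for every $s>0$ a generator in $\gG_\Lambda$ of the above form, and a variable $\xi'$, such that
\begin{equation}\label{witness}
\|\xi-\xi'\|_{L^p}<s,\qquad f(\xi')=0,\qquad D\|f(\xi)\|_{L^p}\ge\Phi_{\Lambda,\kappa}(s)/60.
\end{equation}

Let $s\le1/2$. Choose an admissible $M\in[x/2,x]$ for $x=\min\{N,1/s\}$. In Eq.~\ref{saw} take
\[
\tau=\beta=(Ms)^{p/(p+1)}\le1,\qquad\theta=\min\{1,\lambda\tau/M\}.
\]
Then $f$ is $\lambda$-Lipschitz and $f(\xi')=0$. Eq.~\ref{saw1} gives $\|\xi-\xi'\|_{L^p}<s$. Since $Ms\ge\frac12\min\{Ns,1\}$, Eq.~\ref{saw3} gives
\[
\|f(\xi)\|_{L^p}\ge\frac19\min\Big\{\lambda s,(Ms)^{\frac1{p+1}}\Big\}\ge\frac{\Phi_{\Lambda,\kappa}(s)}{18\sqrt{10}\,D}.
\]
As $18\sqrt{10}<60$, Eq.~\ref{witness} holds.

Let $s>1/2$. Take $f(x)=\theta\clip(1-|x|/s)$ with $\theta=\min\{1,\lambda s\}$. This needs one neuron, since $|x|=2x_+-x$. Let $\xi'$ be the zero of $f$ nearest to $\xi$. Then $|\xi-\xi'|<s$ almost surely, and
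\[
\|f(\xi)\|_{L^p}\ge\theta\,\E(1-2|\xi|)_+\ge0.12\,\theta.
\]
Since $\Phi_{\Lambda,\kappa}(s)\le D\theta$, Eq.~\ref{witness} holds again.

\emph{Part (b).} We use the inequality $u-v\ge(u^p-v^p)/(pu^{p-1})$ for $u>0$ and $0\le v\le u$. The value of $c_p>0$ may change from line to line.

Suppose that $\lambda\ge2$. Put $\beta=\max\{(9\delta/D)^p,2/\lambda\}\le1$, and choose an admissible $M\in[x/2,x]$ for $x=\min\{N,\lambda\beta\}$. In Eq.~\ref{saw} take $\theta=1$ and $\tau=M/\lambda\le\beta$, so that $f$ is $\lambda$-Lipschitz. By Eq.~\ref{saw3}, $D\|f(\xi)\|_{L^p}>\delta$. Thus the hypothesis applies to the data of Lemma~\ref{test} for small $\eta$. That lemma and Eqs.~\ref{saw1}--\ref{saw3} give
\[
\gamma\,\frac{\tau^{1+1/p}}M\ge\frac{0.24\,D\,\tau}{p(p+1)\,\beta^{1/q}},\qquad\text{that is,}\qquad\gamma\ge c_pD\lambda^{1/p}(M/\beta)^{1/q}.
\]
If $\beta=2/\lambda$, then $M/\beta=\lambda$ and $\gamma\ge c_p\Lambda$. Otherwise $\beta^{-1/q}=(D/(9\delta))^{p-1}$ and $M/\beta\ge\frac12\min\{\lambda,N/\beta\}$. In both cases $\gamma\ge c_p\gamma_0$.

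Suppose that $\lambda<2$. Take $f(x)=\clip(1-\lambda x)$, for which $D\|f(\xi)\|_{L^p}\ge D/2>\delta$. Let $\xi'=\xi+1/4$ if $\xi\in[0,1/4]$, and $\xi'=\xi$ otherwise. The event $\xi\in[0,1/4]$ has probability at least $0.06$. On it, $f(\xi)\ge1/2$ and $f(\xi)-f(\xi')=\lambda/4$. Hence $\E f(\xi)^p-\E f(\xi')^p\ge c_p\lambda$. Lemma~\ref{test} with $s=1/4$ gives $\gamma\ge c_p\Lambda\ge c_p\gamma_0$.

\emph{Part (c).} Put
\[
v=\min\Big\{1,\Big(\frac{ND}{120\gamma}\Big)^{1/p}\Big\},\qquad s=\frac{Dv}{120\gamma}.
\]
Then $v\le1$, $Ns\ge v^{p+1}$ and $\Lambda s\ge Dv$, so $\Phi_{\Lambda,\kappa}(s)\ge Dv$. By Eq.~\ref{witness} and Lemma~\ref{test}, the supremum is at least $Dv/60-\gamma s=Dv/120$. \qed

\paragraph{Networks without skip connections.} Suppose that all $n_\ell\ge2$. Replace the term $rx$ in $T_r$ by $rx_+$, which costs one more neuron in each layer. The composition is unchanged on $[0,1]$ and remains nonpositive outside, so the function in Eq.~\ref{saw} is unchanged. The two remaining examples can be written with $|x|=x_++(-x)_+$ and $\clip(1-\lambda x)=\clip(1-\lambda x_+)$. The proof therefore applies with $r_\ell\le n_\ell$, that is, with $\prod_\ell n_\ell$ in place of $N$.

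\end{document}
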